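# Optimal Privacy Amplification for the Truncated Gaussian Mechanism via Curved Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the Gaussian mechanism to a convex set is known not to increase its Fisher information loss (FIL) or its per-instance Rényi differential privacy (RDP) cost. We determine how large a decrease can be guaranteed. If the support is an intersection of balls of radius $R$ in $\mathbb R^d$, then the Fisher information and the Rényi divergences of all orders $\alpha>1$ are at most $\kappa$ times their Gaussian values, where $\kappa<1$ is a ratio of two noncentral chi-square probabilities. This factor is at most $R^2/((d+1)\sigma^2)$ for every input, and it tends to zero as the input moves away from the support. For RDP it is optimal for every dimension, radius, noise level and distance from the input to the boundary. We also prove strict amplification on every convex body, and closed-form amplified bounds under subsampling.

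## 1 Introduction

The Gaussian mechanism answers a query $\theta=f(D)$ with a sample from $\mathcal N(\theta,\sigma^2I_d)$. Its privacy cost is unchanged when $\theta$ is translated, which limits what it can gain from data-dependent accounting such as per-instance DP [22] and FIL [14].

Hu, Mahloujifar, Smith, Chaudhuri and Guo [15] proposed confining the output to a fixed interval or box, either by conditioning (*truncation*) or by clipping (*rectification*). Their main results, Theorems 4.2 and 4.9, state that the FIL and the Rényi divergence are then at most those of the Gaussian mechanism. The factor proved is thus $1$, and the actual gain is evaluated numerically. They leave Euclidean supports, Euclidean clipping and subsampled RDP untreated.

For truncation, we replace the factor $1$ by the optimal one. Let $P_\theta$ be $\mathcal N(\theta,\sigma^2I_d)$ conditioned on $K$, where $K$ is any intersection of balls of radius $R$ with nonempty interior. Put $r=R+\operatorname{dist}(\theta,K)$ if $\theta\notin K$, and $r=R-\operatorname{dist}(\theta,\partial K)$ otherwise. We prove that for all $\theta'$ and all $\alpha>1$,

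$$
D_\alpha(P_\theta\|P_{\theta'})\le \kappa\cdot\frac{\alpha|\theta-\theta'|^2}{2\sigma^2},
\qquad
\kappa=\frac{\Pr[\chi^2_{d+2}(r^2/\sigma^2)\le R^2/\sigma^2]}{\Pr[\chi^2_{d}(r^2/\sigma^2)\le R^2/\sigma^2]}.
$$

When $K$ is a ball of radius $R$, no smaller constant works at any $\theta$.

Both the dimension and the location of the input contribute to the gain. If $R=\sigma\sqrt d/2$, then $\kappa<1/4$ for every input, so the amplification also holds for ordinary worst-case RDP. If $\theta\notin K$, then $\kappa\le R/(R+\operatorname{dist}(\theta,K))$ in every dimension.

**Contributions.**

1. For every convex body, we bound FIL and per-instance RDP by a factor strictly below one times the Gaussian values. The factor is an average over chords of the body (Theorems 4.2, 4.4 and 4.5).
2. Among intersections of balls of radius $R$, we prove that the single ball amplifies least (Theorem 4.3). This gives the optimal factor $\kappa$ above.
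3. We give a closed-form amplified bound on the subsampled divergence singled out in [15, Section 5.3], computable from $O(d)$ scalar evaluations on a box (Theorem 5.2). We also show that accountants for the subsampled Gaussian mechanism apply with an enlarged noise level (Theorem 5.3).
4. We show that rectification admits no such uniform RDP factor (Proposition 4.6).

## 2 Background & Related Work

We write $|\cdot|$ for the Euclidean norm and $B(c,R)$ for a closed ball. A convex body is a compact convex set with nonempty interior.

### 2.1 Differential Privacy (DP)

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

**Definition 2.1** (Per-instance RDP for all [15, 22]). A mechanism $\mathcal M$ is per-instance $(\alpha,\epsilon)$-RDP at the dataset $D$ if $D_\alpha(\mathcal M(D)\|\mathcal M([D,z]))\le\epsilon$ for every added record $z$.

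Ordinary RDP [18] asks for this bound on every ordered pair of neighboring datasets. For the Gaussian mechanism with inputs $\theta$ and $\theta+\Delta$, the divergence is $\alpha|\Delta|^2/(2\sigma^2)$.

A pair $(P,Q)$ is *$\mu$-Gaussian DP* ($\mu$-GDP) if its hypothesis-testing trade-off function is at least that of $(\mathcal N(0,1),\mathcal N(\mu,1))$. Equivalently, a single Markov kernel maps these two Gaussians to $P$ and $Q$ [5, Theorem 2.10].

### 2.2 Fisher Information Loss (FIL)

Suppose that a mechanism depends on $D$ through a differentiable query $\theta=f(D)$ with Jacobian $J_f$. Its Fisher information matrix is $\mathcal I(D)=J_f^\top\mathcal I(\theta)J_f$, where $\mathcal I(\theta)$ is the covariance of the score with respect to $\theta$. Its FIL is $\eta=\|\mathcal I(D)\|_2^{1/2}$ [14]. The Gaussian mechanism has $\mathcal I(\theta)=I_d/\sigma^2$.

### 2.3 Mechanisms and Measures with Bounded Support

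Besides [15], Fu, Sun, Liu and Chen [9] prove the factor-one RDP bound on intervals. On general convex sets, the factor-one FIL bound follows from the Brascamp–Lieb inequality [3]. The factor-one RDP bound follows from the next result of Gopi, Lee and Liu.

**Lemma 2.2** ([11, Theorem 4.1]). Let $V,\tilde V$ be $m$-strongly convex on a convex set, and let $V-\tilde V$ be $G$-Lipschitz. Then the distributions with densities proportional to $e^{-V}$ and $e^{-\tilde V}$ form a $(G/\sqrt m)$-GDP pair.

Sharp isoperimetric inequalities that also use the diameter are known [17]. However, a factor depending only on the diameter must hold for a segment. It is therefore $1-e^{-\Omega(d)}$ in the example $R=\sigma\sqrt d/2$ above.

The closest quantitative result is by Barreto, Marchal and Arbel [2], who found the optimal sub-Gaussian constant of a Gaussian truncated to an interval. Their constant is our $\kappa$ for $d=1$, so the interval case of our RDP bound follows from their theorem. Our contribution is the sharp inequality in higher dimensions.

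Several of our tools have precedents. Uniform convexity gives dimension-dependent concentration [13], and boundary curvature improves variance inequalities [10]. Kannan, Lovász and Simonovits [16] used localization to bound isoperimetric constants by an average chord length, and localization was applied to privacy in [12]. Vector fields that certify a minimal ratio of perimeter to volume are standard for Cheeger problems [1, 4]. We use localization in the following form.

**Lemma 2.3** (Fradelizi and Guédon [8, Theorem 2], log-concave case). Let $K$ be compact and convex, and let $g_1,g_2$ be continuous on $K$. Suppose that a log-concave probability measure $\mu$ on $K$ has $\int g_1\,d\mu\ge0$ and $\int g_2\,d\mu>0$. Then both inequalities also hold for some Dirac mass in $K$, or for some probability measure with log-affine density on a segment in $K$.

## 3 Privacy Mechanisms

Write $\gamma_\theta=\mathcal N(\theta,\sigma^2I_d)$, and let $K\subset\mathbb R^d$ be a convex body chosen independently of the data.

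**Definition 3.1.** The *truncated Gaussian mechanism* outputs a sample from $P_\theta=\gamma_\theta(\cdot\mid K)$. The *rectified Gaussian mechanism* outputs the point of $K$ nearest to a sample from $\gamma_\theta$.

On boxes these are the two mechanisms of [15]. Our explicit bounds concern the following supports.

**Definition 3.2.** Let $C=\{c:K\subset B(c,R)\}$. The body $K$ is *$R$-convex* if $K=\bigcap_{c\in C}B(c,R)$. In that case we put $r(\theta)=\max_{c\in C}|\theta-c|$.

Every intersection of balls of radius $R$ with nonempty interior is $R$-convex. Examples include intervals, balls and, by Blaschke's rolling theorem, smooth convex bodies whose principal curvatures are at least $1/R$. For $K=B(0,R)$ we have $r(\theta)=|\theta|$.

The function $r$ is $1$-Lipschitz and agrees with the quantity in the introduction. This is immediate for $\theta\in K$. For the other case, take $x,y\in K$, $c\in C$ and $t\in[0,1]$. Then $|(1-t)x+ty-c|^2\le R^2-t(1-t)|x-y|^2$, so

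$$
B\Big((1-t)x+ty,\ \frac{t(1-t)|x-y|^2}{2R}\Big)\subset K. \tag{1}
$$

Letting $t\to0$ shows that $K\subset B(x-Ru,R)$ for every outer unit normal $u$ at $x\in\partial K$. Taking $x$ nearest to $\theta\notin K$ gives $r(\theta)\ge R+\operatorname{dist}(\theta,K)$. The triangle inequality gives the reverse bound.

## 4 Privacy Amplification

We first bound the sub-Gaussian constant of $P_\theta$ (Section 4.1). We then deduce amplification for FIL (Section 4.2) and per-instance RDP (Section 4.3), and compare with rectification (Section 4.4).

### 4.1 Calculation of the Amplification Factor

**Setup.** Let $X\sim P_\theta$, and define

$$
\Lambda_\theta(v)=\log\mathbb E\,e^{v\cdot(X-\mathbb EX)}.
$$

Let $F_d(R,r)=\gamma_\theta(B(0,R))$ for $\theta\in\mathbb R^d$ with $|\theta|=r$, and put

$$
\kappa_d(R,r)=\frac{F_{d+2}(R,r)}{F_d(R,r)}.
$$

**The ball.** In this case the sub-Gaussian constant can be computed directly.

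**Lemma 4.1.** The function $r\mapsto\kappa_d(R,r)$ is nonincreasing. Let $K=B(0,R)$, $r=|\theta|$ and $\kappa=\kappa_d(R,r)$. Then

$$
\kappa=\mathbb E\big[1-e^{-(R^2-|X|^2)/(2\sigma^2)}\big],\qquad \mathbb EX=\kappa\theta,\qquad \Lambda_\theta(v)\le\tfrac12\kappa\sigma^2|v|^2,
$$

and

$$
\kappa^2r^2+(d+1)\sigma^2\kappa\ \le\ R^2\ \le\ \kappa^2r^2+\Big(d+\frac2{1-\kappa}\Big)\sigma^2\kappa. \tag{2}
$$

The proof is in Appendix A. By (2), $\kappa\le\min\{R^2/((d+1)\sigma^2),\,R/r\}$, and $\kappa$ is within an absolute constant factor of $\min\{1,\,R^2/(d\sigma^2),\,R/r\}$.

**General convex bodies.** A point $x$ of the ball cuts every chord through it into two pieces whose lengths have product $R^2-|x|^2$. For a general convex body we therefore define

$$
\omega_K(x)=\max\{|x-y|\,|x-z|:\ y,z\in K,\ x\in[y,z]\},
\qquad
\kappa_K(\theta)=\mathbb E\big[1-e^{-\omega_K(X)/(2\sigma^2)}\big].
$$

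Since $\omega_K$ is bounded, $\sup_\theta\kappa_K(\theta)<1$.

**Theorem 4.2.** For every convex body $K$ and all $\theta,v\in\mathbb R^d$,

$$
\Lambda_\theta(v)\le\tfrac12\kappa_K(\theta)\,\sigma^2|v|^2.
$$

The proof, in Appendix B, localizes the inequality to segments. The factor remains an average over $X$ throughout the argument, and this preserves its dependence on $d$ and $\theta$.

**Comparison with the ball.** The factor $\kappa_K$ is small when $X$ tends to lie near the boundary. The next theorem says that on an $R$-convex body, $X$ is stochastically closer to the boundary than it is on the ball.

**Theorem 4.3.** Let $K$ be $R$-convex, and put $K_\rho=\bigcap_{c\in C}B(c,\rho)$. For all $\theta$ and $0<\rho\le R$,

$$
\frac{\gamma_\theta(K_\rho)}{\gamma_\theta(K)}\le\frac{F_d(\rho,r(\theta))}{F_d(R,r(\theta))}. \tag{3}
$$

Consequently $\kappa_K(\theta)\le\kappa_d(R,r(\theta))$, with equality for a ball of radius $R$.

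The proof is in Appendix C.

### 4.2 Privacy Amplification for FIL

The following strengthens [15, Theorem 4.2] for truncation.

**Theorem 4.4.** On every convex body $K$, the truncated Gaussian mechanism satisfies

$$
\mathcal I(D)\preceq\frac{\kappa_K(\theta)}{\sigma^2}J_f^\top J_f,\qquad\theta=f(D).
$$

In particular, if $K$ is $R$-convex, its FIL is at most $\sqrt{\kappa_d(R,r(\theta))}$ times that of the Gaussian mechanism. For $K=B(0,R)$ and $d\ge2$, we have $\|\mathcal I(\theta)\|_2=\kappa_d(R,|\theta|)/\sigma^2$ at every $\theta$.

### 4.3 Privacy Amplification for per-instance RDP

Our main theorem strengthens [15, Theorem 4.9] for truncation.

**Theorem 4.5.** For every convex body $K$, all $\theta,\Delta\in\mathbb R^d$ and all $\alpha>1$,

$$
D_\alpha(P_\theta\|P_{\theta+\Delta})\le\kappa_K(\theta)\,\frac{\alpha|\Delta|^2}{2\sigma^2}.
$$

If $K$ is $R$-convex, then

$$
D_\alpha(P_\theta\|P_{\theta+\Delta})\le\kappa_d(R,r(\theta))\,\frac{\alpha|\Delta|^2}{2\sigma^2}. \tag{4}
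$$

For $K=B(0,R)$, any $d\ge1$ and any $\theta$, the factor in (4) is the smallest one valid for all $\alpha$ and $\Delta$. Moreover, on this ball every $\Delta\perp\theta$ satisfies

$$
D_\alpha(P_\theta\|P_{\theta+\Delta})\ge\kappa_d\Big(R,\sqrt{|\theta|^2+\alpha^2|\Delta|^2}\Big)\frac{\alpha|\Delta|^2}{2\sigma^2}. \tag{5}
$$

Theorems 4.4 and 4.5 are proved in Appendix D. By (5), when $d\ge2$ the factor is also optimal for each fixed order $\alpha$.

The factor in (4) depends only on the actual dataset, so no search for a worst neighbor is needed. A query of Euclidean sensitivity $\bar\Delta$ has per-instance RDP cost at most $\kappa_d(R,r(\theta))\,\alpha\bar\Delta^2/(2\sigma^2)$. For the divergence in the opposite order, replace $r(\theta)$ by $(r(\theta)-\bar\Delta)_+$. For ordinary RDP, replace it by $0$.

### 4.4 Accounting for Rectified Gaussian

Rectification behaves differently.

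**Proposition 4.6.** Let $Q_\theta$ be the law of the rectified Gaussian mechanism on a convex body $K$, and fix $\theta$.

1. The supremum of $D_\alpha(Q_\theta\|Q_{\theta+\Delta})\big/\frac{\alpha|\Delta|^2}{2\sigma^2}$ over $\alpha>1$ and $\Delta\ne0$ equals $1$.
2. If $K$ is a ball of any radius, the Fisher information of $Q_\theta$ has norm at least $(1-1/d)/\sigma^2$.

The proof is in Appendix D. Part 1 does not exclude a gain at a fixed sensitivity. Part 2 shows that on a high-dimensional ball the gain is negligible even for infinitesimal shifts.

## 5 Tensorization and Subsampling

### 5.1 Accounting in multi-dimension

Let $K=K^{(1)}\times\dots\times K^{(m)}$, where $K^{(j)}\subset\mathbb R^{d_j}$ is $R_j$-convex. Split $\theta$ and $\Delta$ into the corresponding blocks, and let $r_j$ be the value of $r(\theta_j)$ for $K^{(j)}$. The blocks of $X$ are independent, so Theorems 4.4 and 4.5 give the following.

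**Proposition 5.1.** With $\kappa^{(j)}=\kappa_{d_j}(R_j,r_j)$,

$$
D_\alpha(P_\theta\|P_{\theta+\Delta})\le\frac{\alpha}{2\sigma^2}\sum_j\kappa^{(j)}|\Delta_j|^2,
\qquad
\mathcal I(\theta)\preceq\frac1{\sigma^2}\operatorname{diag}\big(\kappa^{(j)}I_{d_j}\big).
$$

The box $[-a,a]^d$ of [15] is the case $d_j=1$, $R_j=a$, $r_j=|\theta_j|$. There the amplification factor is the average of the $\kappa^{(j)}$ under $L_\infty$ clipping, and their maximum under $L_2$ clipping.

### 5.2 Per-instance accounting with subsampling

Hu et al. ask for efficient accounting of $D_\alpha(P_\theta\|(1-q)P_\theta+qP_{\theta+\Delta})$. We give an upper bound that retains the amplification.

**Theorem 5.2.** In the setting of Section 5.1, let $q\in[0,1]$, $M=(1-q)P_\theta+qP_{\theta+\Delta}$ and

$$
\zeta=\frac1{2\sigma^2}\sum_j\kappa_{d_j}\big(R_j,(r_j-|\Delta_j|)_+\big)\,|\Delta_j|^2.
$$

For every real $\alpha>1$, with $k=2-q(\alpha+1)$,

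$$
D_\alpha(P_\theta\|M)\le\frac1{\alpha-1}\log\Big(1+\alpha(\alpha-1)q^2\,\frac{e^{k(k-1)\zeta}-1}{k(k-1)}\Big), \tag{6}
$$

where the last fraction means $\zeta$ if $k\in\{0,1\}$. For every integer $\alpha\ge2$,

$$
D_\alpha(M\|P_\theta)\le\frac1{\alpha-1}\log\sum_{i=0}^\alpha\binom\alpha i(1-q)^{\alpha-i}q^i\,e^{i(i-1)\zeta}. \tag{7}
$$

The proof is in Appendix E. The binomial expansion behind (7) is the usual one [19, 23].

At $q=1$ both bounds equal $\alpha\zeta$. As $q\to0$ both are asymptotic to $\alpha q^2(e^{2\zeta}-1)/2$. They increase with each $|\Delta_j|$, so under blockwise clipping a single evaluation covers every added record.

For Poisson sampling of a whole dataset, condition on which of the other records were selected. By joint convexity, $e^{(\alpha-1)D_\alpha}$ is at most the average of its conditional bounds.

### 5.3 Worst-case accounting with subsampling

If $d$ is replaced by $d-3$ in the factor, the amplification holds for the entire trade-off function.

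**Theorem 5.3.** Let $K\subset\mathbb R^d$ be $R$-convex, with $d\ge4$. For all $\theta$ and $\Delta$, the pair $(P_\theta,P_{\theta+\Delta})$ is $\mu$-GDP with

$$
\mu=\sqrt{\kappa_{d-3}(R,0)}\;\frac{|\Delta|}{\sigma}.
$$

Consequently, take a query of Euclidean sensitivity $\bar\Delta$ and Poisson sampling at rate $q$. Then $(\mathcal M(D),\mathcal M([D,z]))$ is a post-processing of

$$
\big(\mathcal N(0,\tilde\sigma^2),\ (1-q)\mathcal N(0,\tilde\sigma^2)+q\,\mathcal N(\bar\Delta,\tilde\sigma^2)\big),
\qquad \tilde\sigma^2=\frac{\sigma^2}{\kappa_{d-3}(R,0)}.
$$

The proof is in Appendix F. Any accountant based on this Gaussian pair can therefore be run with $\tilde\sigma$ in place of $\sigma$. By Theorem 4.5, the factor $\kappa_{d-3}(R,0)$ cannot be lowered below $\kappa_d(R,0)$.

## 6 Conclusion & Future work

We found the optimal factor by which truncation to an $R$-convex body reduces per-instance RDP, and showed that the same factor controls Fisher information and subsampling.

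As in [15], the theorems compare mechanisms at equal $\sigma$. They do not by themselves establish a gain in utility, since on a ball truncation also shrinks the mean to $\kappa\theta$. We report no experiments. Exact accounting under subsampling, and the exact GDP factor between $\kappa_d(R,0)$ and $\kappa_{d-3}(R,0)$, remain open.

## Broader Impact

Per-instance parameters depend on the data, so publishing them needs its own privacy analysis [21]. The factors with $r=0$ are data independent and can be published. So can $1-e^{-\omega_K(X)/(2\sigma^2)}$, which is an unbiased estimate of $\kappa_K(\theta)$ computed from the output alone.

## Appendix

By scaling, we take $\sigma=1$ throughout. Put

$$
\psi(\theta)=\log\int_Ke^{\theta\cdot x}\,d\gamma_0(x)=\tfrac12|\theta|^2+\log\gamma_\theta(K).
$$

The laws $P_\theta$ form an exponential family, so

$$
\nabla\psi(\theta)=\mathbb EX,\qquad
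\nabla^2\psi(\theta)=\operatorname{Cov}X=\mathcal I(\theta),\qquad
\Lambda_\theta(v)=\psi(\theta+v)-\psi(\theta)-\nabla\psi(\theta)\cdot v.
$$

We use Prékopa's theorem [20] in the following form. A measure $\mu$ with log-concave density satisfies $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for convex sets $A,A'$ and $0<t<1$.

## A Proof of Lemma 4.1

The monotonicity below is a known log-concavity property of the noncentral chi-square distribution (see [7]). We include a proof.

**Monotonicity.** Let $y=r^2/2$, $a_j=\Pr[\chi^2_{d+2j}\le R^2]$ and $\Psi(y)=\sum_{j\ge0}a_jy^j/j!$. The Poisson mixture formula for the noncentral chi-square distribution gives $F_d=e^{-y}\Psi$ and $F_{d+2}=e^{-y}\Psi'$. Hence

$$
\psi(\theta)=\log\Psi(|\theta|^2/2),\qquad \kappa_d(R,r)=(\log\Psi)'(r^2/2). \tag{8}
$$

With $x=R^2/2$, we have $b_j:=a_j-a_{j+1}=e^{-x}x^{d/2+j}/\Gamma(d/2+j+1)$. Therefore

$$
\frac{a_j}{b_j}=\sum_{i\ge0}\frac{x^i}{(d/2+j+1)\cdots(d/2+j+i)}
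$$

decreases in $j$, and so does $a_{j+1}/a_j=1-b_j/a_j$.

The ratio $\Psi'/\Psi$ is the mean of $a_{j+1}/a_j$ under weights proportional to $a_jy^j/j!$. Its derivative in $\log y$ is the covariance of $j$ with this decreasing sequence, which is nonpositive. Thus $\log\Psi$ is concave and $\kappa_d(R,\cdot)$ is nonincreasing.

**Mean and sub-Gaussian bound.** By (8),

$$
\nabla\psi(\theta)=\kappa\theta,\qquad \nabla^2\psi(\theta)=\kappa I_d+(\log\Psi)''(y)\,\theta\theta^\top. \tag{9}
$$

Concavity gives $\psi(\theta+v)\le\psi(\theta)+\kappa(\theta\cdot v+|v|^2/2)$, which is the bound on $\Lambda_\theta$.

**Formula for $\kappa$.** Put $\tau=(R^2-|X|^2)/2$. In the definition of $F_{d+2}$, take the mean to be $(\theta,0,0)$ and integrate out the last two coordinates. Since $\Pr[\chi_2^2\le2s]=1-e^{-s}$, this gives $\kappa=\mathbb E[1-e^{-\tau}]$.

**Proof of (2).** By (9), $(d-1)\kappa\le\operatorname{tr}\operatorname{Cov}X\le d\kappa$, and

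$$
R^2=\kappa^2r^2+\operatorname{tr}\operatorname{Cov}X+2\,\mathbb E\tau.
$$

It remains to show that $\kappa\le\mathbb E\tau\le\kappa/(1-\kappa)$. The first inequality follows from $1-e^{-\tau}\le\tau$.

For the second, $G(s)=\Pr[\tau>s]$ is log-concave by Prékopa's theorem, and $G(0)=1$. Hence $G(u+s)\le G(u)G(s)$ for $u,s\ge0$. Since $\kappa=\int_0^\infty e^{-s}G(s)\,ds$,

$$
\mathbb E\tau-\kappa=\int_0^\infty\!\!\int_0^\infty e^{-s}G(u+s)\,du\,ds\le\kappa\,\mathbb E\tau. \qquad\blacksquare
$$

## B Proof of Theorem 4.2

By compactness of $K$, the function $\omega_K$ is bounded and upper semicontinuous. So $1-e^{-\omega_K/2}$ is a decreasing limit of continuous functions on $K$. It therefore suffices to prove, for each continuous $h\ge1-e^{-\omega_K/2}$, that

$$
A:=\log\mathbb Ee^{v\cdot X}\le\mathbb E\big[v\cdot X+\tfrac12|v|^2h(X)\big].
$$

Suppose this fails. Apply Lemma 2.3 to the uniform measure on $K$ and the functions

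$$
g_1(x)=(e^{v\cdot x-A}-1)\,e^{-|x-\theta|^2/2},\qquad
g_2(x)=\big(A-v\cdot x-\tfrac12|v|^2h(x)\big)\,e^{-|x-\theta|^2/2}.
$$

Let $\nu$ be the resulting measure, and let $Y$ have law proportional to $e^{-|x-\theta|^2/2}\,\nu(dx)$. Then

$$
\log\mathbb Ee^{v\cdot Y}\ge A>\mathbb E\big[v\cdot Y+\tfrac12|v|^2h(Y)\big]. \tag{10}
$$

Since $h\ge0$, the variable $Y$ is not constant. Thus $Y=x_0+Tu$, where $|u|=1$ and the segment $x_0+[-\rho,\rho]u$ lies in $K$. A log-affine factor only shifts the center of a Gaussian, so $T$ is a unit-variance Gaussian conditioned on $[-\rho,\rho]$. Lemma 4.1 with $d=1$ gives

$$
\log\mathbb Ee^{v\cdot Y}\le\mathbb E[v\cdot Y]+\tfrac12(v\cdot u)^2\,\mathbb E\big[1-e^{-(\rho^2-T^2)/2}\big].
$$

We have $(v\cdot u)^2\le|v|^2$ and $\rho^2-T^2=(\rho-T)(\rho+T)\le\omega_K(Y)$. This contradicts (10). $\blacksquare$

## C Proof of Theorem 4.3

The main step is an inequality between ratios of perimeter to volume. Let $U=B(0,1)\subset\mathbb R^d$ and $\tau(x)=(1-|x|^2)/2$. Boundary integrals are taken with respect to surface measure, which is counting measure when $d=1$. Convex bodies have Lipschitz boundary, so the divergence theorem applies to them [6].

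**Lemma C.1.** Let $L\subset U$ be a convex body whose outer unit normal $N$ satisfies $N_1(x)\le x_1$ at almost every $x\in\partial L$. Let $W=e^{\beta\tau+\lambda x_1}$ with $\beta>0$ and $\lambda\ge0$. Then

$$
\frac{\int_{\partial L}W}{\int_LW}\ge\frac{\int_{\partial U}W}{\int_UW}.
$$

*Proof.* We expand $e^{\beta\tau}$ in powers of $\tau$ and construct one vector field for each power. For $k\ge0$ put

$$
y_k=\int_L\frac{\tau^k}{k!}e^{\lambda x_1},\qquad
p_k=\int_{\partial L}\frac{\tau^k}{k!}e^{\lambda x_1},\qquad
z_k=\int_U\frac{\tau^k}{k!}e^{\lambda x_1},
$$

and let $y_{-1}=0$.

**Step 1: the coefficients.** Fix $k$ and put $n=d+2k$. Let $w(t)=(1-t^2)^{(n-1)/2}e^{\lambda t}$ on $[-1,1]$, and let $m=\int tw\big/\int w$. Define

$$
S_k=n+\lambda m,\qquad
b(t)=\frac{\lambda\int_t^1(s-m)w(s)\,ds}{(1-t^2)\,w(t)},\qquad
a(t)=1-t\,b(t).
$$

The substitution $s=1-(1-t)u$ shows that $b$ is smooth up to $t=1$. The integral in the numerator also equals $\int_{-1}^t(m-s)w(s)\,ds$, so $b$ is smooth up to $t=-1$ as well. These two expressions show that $b\ge0$, for $t\ge m$ and for $t\le m$ respectively.

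We claim that $a\ge0$. Consider

$$
J(t)=(1-t)w(t)-\lambda\int_t^1(s-m)w(s)\,ds.
$$

Then $J(1)=0$, $J(-1)=2w(-1)\ge0$, and

$$
\frac{J'(t)}{w(t)}=\lambda(1-m)-1-(n-1)\frac t{1+t}.
$$

The right side is nonincreasing, so $J'$ can change sign only from positive to negative. Hence $J\ge0$, which means $b(t)\le1/(1+t)$. Together with $b\ge0$, this gives $tb\le1$, as claimed.

**Step 2: the divergence.** Write $t=x_1$ and $\xi(x)=a(t)x+b(t)e_1$. From $((1-t^2)bw)'=-\lambda(t-m)w$ we get

$$
(1-t^2)b'-(n+1)tb+\lambda(1-t^2)b=-\lambda(t-m).
$$

Substituting $a=1-tb$ then shows that $na+ta'+b'+\lambda(ta+b)=S_k$. Since $d=n-2k$, this says that

$$
\operatorname{div}(e^{\lambda t}\xi)=(S_k-2ka)\,e^{\lambda t}.
$$

Also $\xi\cdot\nabla\tau=-(a|x|^2+bt)=2a\tau-1$. In the product rule the terms containing $a$ cancel, leaving

$$
\operatorname{div}\Big(\frac{\tau^k}{k!}e^{\lambda t}\xi\Big)=\Big(S_k\frac{\tau^k}{k!}-\frac{\tau^{k-1}}{(k-1)!}\Big)e^{\lambda t},
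$$

where the last term is absent for $k=0$.

On $\partial L$ we have $x\cdot N\le1$ and $N_1\le t$. Since $a,b\ge0$, it follows that $\xi\cdot N\le a+bt=1$, with equality when $L=U$. The divergence theorem gives

$$
p_k\ge S_ky_k-y_{k-1}. \tag{11}
$$

For $L=U$, where $\tau$ vanishes on the boundary, it gives

$$
\int_{\partial U}e^{\lambda x_1}=S_0z_0,\qquad z_{k-1}=S_kz_k\quad(k\ge1). \tag{12}
$$

In particular, every $S_k$ is positive.

**Step 3: $S_k$ is nondecreasing.** If $\lambda=0$, then $S_k=d+2k$. Suppose $\lambda>0$, and let $U_n$ be the unit ball of $\mathbb R^n$.

The number $S_k$ depends on $d$ and $k$ only through $n$. The first identity in (12), applied in dimension $n$, therefore gives $S_k=\int_{\partial U_n}e^{\lambda x_1}\big/\int_{U_n}e^{\lambda x_1}$. The divergence theorem for the field $e^{\lambda x_1}e_1$ now gives

$$
\frac\lambda{S_k}=\frac{\int_{\partial U_n}x_1e^{\lambda x_1}}{\int_{\partial U_n}e^{\lambda x_1}}=\mathbb E[V_n\tanh(\lambda V_n)].
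$$

Here $V_1=1$, and for $n\ge2$ the variable $V_n$ has density proportional to $(1-v^2)^{(n-3)/2}\cosh(\lambda v)$ on $[0,1]$. Increasing $n$ multiplies this density by a decreasing function, so $V_n$ decreases stochastically. Since $v\tanh(\lambda v)$ is increasing on $[0,1]$, the sequence $S_k$ is nondecreasing.

**Step 4: summation.** Define

$$
T_k=\sum_{j\ge0}\frac{\beta^j}{S_kS_{k+1}\cdots S_{k+j}}.
$$

The series converges because $S_k\ge d+2k-\lambda$. We have $S_kT_k=1+\beta T_{k+1}$, and Step 3 gives $0<T_k\le T_0$. By (12),

$$
T_0=\frac{\sum_j\beta^jz_j}{S_0z_0}=\frac{\int_UW}{\int_{\partial U}W}.
$$

Finally, (11) yields

$$
T_0\int_{\partial L}W\ \ge\ \sum_kT_k\beta^kp_k\ \ge\ \sum_k\beta^k(S_kT_k-\beta T_{k+1})\,y_k\ =\ \int_LW.
$$

The rearrangement is valid because $T_k$ and $S_kT_k$ are bounded and $\sum_k\beta^ky_k<\infty$. $\blacksquare$

*Proof of Theorem 4.3.* Choose coordinates so that a point of $C$ farthest from $\theta$ is the origin and $\theta=re_1$, where $r=r(\theta)$. Then $C\subset B(re_1,r)$, so $c_1\ge0$ for every $c\in C$. Also $K_\rho\subset B(0,\rho)$.

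We may assume that $K_\rho$ has nonempty interior, since otherwise (3) is trivial. Let $s\in[\rho,R]$. Every $x\in\partial K_s$ satisfies $|x-c|=s$ for some $c\in C$. At almost every such $x$ the outer normal is unique, so it equals $(x-c)/s$. Hence $N_1\le x_1/s$.

Lemma C.1 therefore applies to $L=K_s/s$ with $\beta=s^2$ and $\lambda=sr$. If $\varphi_\theta$ denotes the density of $\gamma_\theta$, it gives

$$
\frac{\int_{\partial K_s}\varphi_\theta}{\gamma_\theta(K_s)}\ge\frac{\int_{\partial B(0,s)}\varphi_\theta}{\gamma_\theta(B(0,s))}=\partial_s\log F_d(s,r).
$$

Since $K_{s+\varepsilon}\supset K_s+B(0,\varepsilon)$, the derivative of $\log\gamma_\theta(K_s)$ is at least the left side wherever it exists. The increment of a nondecreasing function is at least the integral of its derivative. Integrating over $[\rho,R]$ proves (3).

For the consequence, let $H(x)=\max_{c\in C}|x-c|$. A segment of $K$ through $x$ extends to a chord of $B(c,R)$ for each $c\in C$. Hence $\omega_K(x)\le R^2-H(x)^2$.

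Let $X'$ have law $\gamma_\theta(\cdot\mid B(0,R))$. Inequality (3) says that $H(X)$ is stochastically at least $|X'|$. By Lemma 4.1,

$$
\kappa_K(\theta)\le\mathbb E\big[1-e^{-(R^2-H(X)^2)/2}\big]\le\mathbb E\big[1-e^{-(R^2-|X'|^2)/2}\big]=\kappa_d(R,r).
$$

Both inequalities are equalities for a ball of radius $R$. $\blacksquare$

## D Proofs of Theorems 4.4 and 4.5 and Proposition 4.6

*Proof of Theorem 4.4.* Expanding Theorem 4.2 to second order at $v=0$ gives $\mathcal I(\theta)=\operatorname{Cov}X\preceq\kappa_K(\theta)I_d$. Multiply by $J_f^\top$ and $J_f$, and apply Theorem 4.3 for the $R$-convex case. On the ball, (9) shows that every nonzero vector orthogonal to $\theta$ is an eigenvector of $\mathcal I(\theta)$ with eigenvalue $\kappa_d(R,|\theta|)$. $\blacksquare$

*Proof of Theorem 4.5.* The likelihood ratio is $dP_{\theta+\Delta}/dP_\theta=\exp(\Delta\cdot(x-\mathbb EX)-\Lambda_\theta(\Delta))$. Taking its moment of order $1-\alpha$ under $P_\theta$ gives

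$$
D_\alpha(P_\theta\|P_{\theta+\Delta})=\Lambda_\theta(\Delta)+\frac{\Lambda_\theta((1-\alpha)\Delta)}{\alpha-1}. \tag{13}
$$

Theorem 4.2 bounds this by $\kappa_K(\theta)\,\alpha|\Delta|^2/2$. Theorem 4.3 then gives (4).

Now let $K=B(0,R)$ and $v\perp\theta$. By (8), (9) and the concavity of $\log\Psi$,

$$
\Lambda_\theta(v)=\log\Psi\Big(\frac{|\theta|^2+|v|^2}2\Big)-\log\Psi\Big(\frac{|\theta|^2}2\Big)\ge\kappa_d\Big(R,\sqrt{|\theta|^2+|v|^2}\Big)\frac{|v|^2}2.
$$

Both arguments of $\Lambda_\theta$ in (13) have norm at most $\alpha|\Delta|$, so (5) follows. Letting $\Delta\to0$ proves optimality when $d\ge2$ or $\theta=0$.

If $d=1$ and $\theta\ne0$, take $\Delta=-2\theta$. Since $\psi$ is even, $\Lambda_\theta(\Delta)=\kappa_1(R,|\theta|)\,\Delta^2/2$. The second term of (13) is nonnegative, so letting $\alpha\downarrow1$ proves optimality. $\blacksquare$

*Proof of Proposition 4.6.* For part 1, the supremum is at most $1$ by data processing. The interior of $K$ has $Q_\theta$-probability $\gamma_\theta(K)$. Data processing applied to this event gives

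$$
D_\alpha(Q_\theta\|Q_{\theta+\Delta})\ge\frac\alpha{\alpha-1}\log\gamma_\theta(K)-\log\gamma_{\theta+\Delta}(K).
$$

For fixed $\alpha$, the right side is $(1+o(1))|\Delta|^2/2$ as $|\Delta|\to\infty$. Hence the supremum is at least $1/\alpha$ for every $\alpha>1$.

For part 2, take $K=B(0,R)$, and let $Y$ be the projection of $\theta+Z$ onto $K$, with $Z$ standard Gaussian. The score of $Y$ is $\mathbb E[Z\mid Y]$, so its Fisher information is $I_d-\mathbb E\operatorname{Cov}(Z\mid Y)$.

If $Y$ is an interior point, the conditional covariance is zero. If $Y=Ru$ with $|u|=1$, then $\theta+Z=Tu$, where $T$ has conditional density proportional to $t^{d-1}e^{-(t-\theta\cdot u)^2/2}$ on $[R,\infty)$. The negative logarithm of this density is $1$-strongly convex, so $\operatorname{Var}(T\mid Y)\le1$ by the Brascamp–Lieb inequality [3]. The Fisher information thus has trace at least $d-1$, and norm at least $1-1/d$. $\blacksquare$

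## E Proof of Theorem 5.2

**Moments of the likelihood ratio.** Put $g(s)=\psi(\theta+s\Delta)$ and $L=dP_{\theta+\Delta}/dP_\theta$. The function $\psi$ is a sum over blocks, $r(\cdot)$ is $1$-Lipschitz on each block, and $\kappa_{d_j}(R_j,\cdot)$ is nonincreasing. Theorems 4.2 and 4.3 therefore give

$$
g(s)\le g(s_0)+g'(s_0)(s-s_0)+\zeta(s-s_0)^2
\qquad(s_0\in[0,1],\ s\in\mathbb R). \tag{14}
$$

For any real $k\notin\{0,1\}$,

$$
\frac{\log\mathbb E_{P_\theta}L^k}{k(k-1)}=\frac{g(k)-kg(1)+(k-1)g(0)}{k(k-1)}.
$$

This is the second divided difference of $g$ at the nodes $0,1,k$. Let $s_0$ be the middle node, which lies in $[0,1]$. The two outer nodes have positive coefficients, and (14) is an equality at $s_0$. Replacing $g$ by the quadratic in (14) thus bounds the divided difference by $\zeta$.

The map $x\mapsto(e^{k(k-1)x}-1)/(k(k-1))$ is increasing for either sign of $k(k-1)$. Hence

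$$
\frac{\mathbb E_{P_\theta}L^k-1}{k(k-1)}\le\frac{e^{k(k-1)\zeta}-1}{k(k-1)}. \tag{15}
$$

Expanding $\mathbb E_{P_\theta}(1-q+qL)^\alpha$ and applying (15) for $k=2,\dots,\alpha$ proves (7).

**Proof of (6).** Let $u(x)=(1-q+qx)^{1-\alpha}$ for $x>0$, and let $k=2-q(\alpha+1)$. The weighted AM–GM inequality gives $1-q+qx\ge x^q$, so

$$
u''(x)=\alpha(\alpha-1)q^2(1-q+qx)^{-\alpha-1}\le\alpha(\alpha-1)q^2x^{k-2}.
$$

For $k\notin\{0,1\}$, integrating twice from $1$ gives

$$
u(x)\le1+u'(1)(x-1)+\alpha(\alpha-1)q^2\,\frac{x^k-1-k(x-1)}{k(k-1)}.
$$

We have $\mathbb E_{P_\theta}L=1$ and $\mathbb E_{P_\theta}u(L)=e^{(\alpha-1)D_\alpha(P_\theta\|M)}$. Taking expectations and using (15) proves (6). The cases $k\in\{0,1\}$ follow by continuity in $q$. $\blacksquare$

## F Proof of Theorem 5.3

Rotate so that $\Delta=|\Delta|e_1$, and put $n=d-1$. The likelihood ratio depends only on $X_1$, so it suffices to compare the two laws of $X_1$.

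Let $K^t=\{y\in\mathbb R^n:(t,y)\in K\}$, and let $G(t)$ be its measure under $\mathcal N((\theta_2,\dots,\theta_d),I_n)$. On the interior of the projection of $K$, the two laws have densities proportional to

$$
e^{-(t-\theta_1)^2/2}\,G(t)\qquad\text{and}\qquad e^{-(t-\theta_1-|\Delta|)^2/2}\,G(t).
$$

We claim that $-\log G$ is $s$-strongly convex on this interval, where

$$
s=\frac{\partial_RF_n(R,0)}{R\,F_n(R,0)}.
$$

Take $t\pm h$ in the interval and put $\delta=h^2/(2R)\le R/2$. The slice $K^t$ is an intersection of balls of radius at most $R$. Each of these is itself an intersection of balls of radius $R$, so $K^t$ is $R$-convex. Let $C^t$ be its set of centers.

By (1), every point of $\frac12(K^{t-h}+K^{t+h})$ is the center of a $\delta$-ball contained in $K^t$. Thus

$$
\tfrac12(K^{t-h}+K^{t+h})\subset\bigcap_{c\in C^t}B(c,R-\delta).
$$

For some $r'\ge0$, we obtain

$$
\frac{\sqrt{G(t-h)G(t+h)}}{G(t)}
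\le\frac{F_n(R-\delta,r')}{F_n(R,r')}
\le\frac{F_n(R-\delta,0)}{F_n(R,0)}
\le e^{-\delta Rs}=e^{-sh^2/2}.
$$

The first inequality combines Prékopa's theorem with (3). The second holds because the ratio of the noncentral to the central radial density at radius $\rho$ is proportional to the spherical average of $\cosh(r'\rho u_1)$, which is nondecreasing in $\rho$. The third uses the log-concavity of $F_n(\cdot,0)$, again from Prékopa's theorem.

It follows that the continuous function $\log G(t)+st^2/2$ is midpoint concave, and hence concave. This proves the claim.

The two potentials are therefore $(1+s)$-strongly convex, and their difference is $|\Delta|$-Lipschitz. By Lemma 2.2, the pair is $(|\Delta|/\sqrt{1+s})$-GDP. The formula for $b_j$ in Appendix A gives $\partial_RF_n(R,0)=R\,(F_{n-2}(R,0)-F_n(R,0))$. Hence $1+s=1/\kappa_{d-3}(R,0)$, which proves the first assertion.

For Poisson sampling, fix the selected subset $A$ of $D$. By the first assertion, a single kernel maps $\mathcal N(0,\tilde\sigma^2)$ to $P_{f(A)}$ and $\mathcal N(\bar\Delta,\tilde\sigma^2)$ to $P_{f([A,z])}$. The law of $A$ is the same under both datasets, and $z$ is selected independently with probability $q$. Averaging these kernels over $A$ gives the required post-processing. $\blacksquare$
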